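# A Short Proof of Stable Multiple Categorization in Fuzzy ART with Fast Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stable multiple categorization theorem of Lavoie, Crespo, and Savaria can be proved by following one integer: the number of distinct stored hyperrectangles that contain a given input. The theorem states that fuzzy ART with fast learning stabilizes on any finite input set under variable vigilance, provided learning increases the choice function of the selected category. Under these assumptions the integer never decreases, and it increases whenever the given input changes a weight vector. Each of $K$ inputs therefore causes at most $2^{K-1}$ changes. No bound on the number of categories is required, and the earlier bound of $2^K(2^K-1)/2$ changes in all is reduced to $K2^{K-1}$. The new bound is attained in dimension $K$ by a specially constructed choice function and vigilance sequence.**

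***Index Terms*—Adaptive resonance theory (ART), choice function, fast learning, stability, subset choice, variable vigilance.**

## I. INTRODUCTION

The stability of fuzzy ART [1] under a changing vigilance level is considered. Lavoie, Crespo, and Savaria [2] vary this level so that one network can hold both general and specific categories for the same data. Their main theorem asserts that fast learning on a finite input set still comes to an end, as long as learning raises the choice function of the selected category.

A small example shows what has to be ruled out. A network learns an input as a single point. At low vigilance, a second input stretches this point into a hyperrectangle. At high vigilance, the hyperrectangle is rejected as too large, and the first input is learned as a point once more. The same weight vector can thus be created, erased, and created again, and one must explain why this cannot go on forever.

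The customary approach follows Moore [3] (see also [4]) and has two parts: no category returns to an earlier weight vector, and only finitely many categories are formed. For the original choice function and fixed vigilance, Carpenter *et al.* [1] established stability using the monotonicity of the weights and the notion of a subset choice. Huang *et al.* [5] studied the distinctness of the templates and the number of list presentations needed. For variable vigilance, the only proof known to us is that of [2, Appendix F], which follows the two-part plan by means of three lemmas. (Two related conference papers [6], [7] were not available for this work.)

In this paper, we fix an input and count the distinct hyperrectangles that contain it. Examining a single weight change shows that this count cannot fall, and that it rises when the fixed input is responsible. Since the count is bounded, the theorem follows. Two elementary observations come from [2] and are proved again here, in one sentence each: weight vectors are ANDs of inputs, and learning never produces a vector that is currently stored. Our contribution is the count, which replaces the two-part plan and gives the best possible bound under the hypotheses of the theorem.

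The algorithm is specified in Section II. Section III contains the theorem, its complete proof, and a comparison with the earlier proof. Section IV gives an example and a tightness result, which is proved in the Appendix and is not needed for stability.

## II. FUZZY ART

An input is a complement coded vector $\mathbf I=(\mathbf a,\mathbf 1-\mathbf a)$ with $\mathbf a\in[0,1]^M$. We write $\wedge$ (AND) for the componentwise minimum, $\le$ for the componentwise order, and $|\mathbf x|=\sum_i|x_i|$. Every category $j$ has a weight vector $\mathbf w_j\in[0,1]^{2M}$. All categories start *uncommitted*, with $\mathbf w_j=\mathbf 1$, and an uncommitted category is always available. A presentation of $\mathbf I$ at vigilance $\rho\in[0,1]$ proceeds as follows [1], [2].

*Step 1) Category Choice:* The categories are ranked in decreasing order of a choice function $T(\mathbf I,\mathbf w_j,\rho)$. Ties may be broken in any manner.

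*Step 2) Vigilance Test:* The *selected* category $J$ is the highest ranked one among those satisfying

$$|\mathbf I\wedge\mathbf w_j|\ge\rho\,|\mathbf I|.\tag{1}$$

An uncommitted category always satisfies (1).

*Step 3) Resonance:* With fast learning ($\beta=1$), the selected category is updated by

$$\mathbf w_J^{(\mathrm{new})}=\mathbf I\wedge\mathbf w_J^{(\mathrm{old})}.\tag{2}$$

We say that $\mathbf I$ *causes a change* if $\mathbf w_J^{(\mathrm{new})}\ne\mathbf w_J^{(\mathrm{old})}$, that is, if $\mathbf w_J^{(\mathrm{old})}\not\le\mathbf I$. Committing a category counts as a change.

Let us call a vector *stored* if it is the current weight vector of at least one category. A category with $\mathbf w_j\le\mathbf I$ is a *subset choice* for $\mathbf I$. In the usual geometric picture, its hyperrectangle contains $\mathbf a$.

## III. STABLE MULTIPLE CATEGORIZATION

### A. Stability with Variable Vigilance

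A *learning trial* presents every member of the input set, in any order, and the network is in *equilibrium* on that trial if no weight changes. As in the definition of self-stabilization in [2, Section IV-B], the input set is finite. The condition placed on the choice function in [2] is that

$$T(\mathbf I,\mathbf w_J^{(\mathrm{new})},\rho)>T(\mathbf I,\mathbf w_J^{(\mathrm{old})},\rho)\tag{3}$$

whenever $\mathbf I$ causes a change at vigilance $\rho$.

*Theorem 1 (Stable Multiple Categorization):* Consider fuzzy ART with fast learning and a choice function satisfying (3). Let inputs from a set of $K$ analog vectors be presented in any sequence, with any vigilance level in $[0,1]$ at each presentation. Then each input causes at most $2^{K-1}$ changes. In particular, there are at most $K2^{K-1}$ changes in all, so after finitely many trials the network is in equilibrium and remains there.

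*Proof:* Fix an input $\mathbf I$, and let $n$ be the number of distinct stored vectors that are $\le\mathbf I$. By (2), each such vector is the AND of a set of inputs, to which $\mathbf I$ can be added without effect, so $n\le2^{K-1}$.

Suppose some input $\mathbf I'$ changes the selected category from $\mathbf w$ to $\mathbf v=\mathbf I'\wedge\mathbf w$. Then $\mathbf v$ was not stored just before, since a category holding it would have passed the same vigilance test ($\mathbf I'\wedge\mathbf v=\mathbf I'\wedge\mathbf w$) and ranked higher by (3). The set of stored vectors thus gains $\mathbf v$ and loses at most $\mathbf w$. If $\mathbf w\le\mathbf I$, then $\mathbf v\le\mathbf I$ as well, so $n$ never decreases. If $\mathbf I'=\mathbf I$, then $\mathbf v\le\mathbf I$ while $\mathbf w\not\le\mathbf I$, so $n$ increases. Hence $\mathbf I$ causes at most $2^{K-1}$ changes. ∎

This contains [2, Theorem 1], where the vigilance varies from trial to trial within a finite set. The corollary drawn there concerns the tunable choice function

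$$T=(M-d)^2-\frac{\alpha M}{M-\mathcal S+\alpha\mathcal S}\,\bigl(|R|+d-\mathcal S\bigr)^2\tag{4}$$

where $d=|\mathbf w|-|\mathbf I\wedge\mathbf w|$, $|R|=M-|\mathbf w|$, $\mathcal S=\kappa M(1-\rho)$, and $0\le\kappa\le1$. We recover it together with the case of the original choice function [1]

$$T=\frac{|\mathbf I\wedge\mathbf w|}{\alpha+|\mathbf w|}.\tag{5}$$

*Corollary 1:* Theorem 1 applies to the choice functions (4) and (5) for every $\alpha>0$.

*Proof:* A change preserves $|\mathbf I\wedge\mathbf w|$ and lowers $|\mathbf w|$. In (4), the second term is unaffected because $|R|+d=M-|\mathbf I\wedge\mathbf w|$. The first term rises to $M^2$, because $0<d\le|\mathbf 1-\mathbf I|=M$ before the change and $d=0$ after it. In (5), the denominator falls and the numerator is unaffected. This numerator is positive, since the selected category scores at least the value $M/(\alpha+2M)$ of an uncommitted one. Thus (3) holds in both cases. ∎

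### B. Comparison with the Earlier Proof

The argument of [2, Appendix F] has five stages.

1. The possible weight vectors are counted (Lemma F.1).
2. Two competing categories are compared, to establish that committed categories have pairwise different weights at all times (Lemma F.2).
3. These facts are combined to bound the number of categories.
4. Each category is shown not to revisit a weight vector (Lemma F.3).
5. Bounds on the changes of the successive categories are obtained inductively and summed (Lemma F.3).

The proof above keeps the subset count of stage 1, the comparison used in stage 2, and the inequality $\mathbf v\le\mathbf w$. It dispenses with the invariant of stage 2 and with stages 3 to 5.

The invariant is not used implicitly either. Let the network start with any $N$ distinct stored vectors, including $\mathbf 1$, each held by any number of categories. Committed categories may now have equal weights. Every later vector is the AND of an initial vector and a set of inputs, so $n\le N2^{K-1}$. The second paragraph of the proof applies unaltered, and each input causes at most $N2^{K-1}$ changes.

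## IV. NUMBER OF WEIGHT CHANGES

### A. Two Inputs

Returning to the example of Section I, take $M=1$, the inputs $a=0.4$ and $a=0.5$, and the choice function (5) with $\alpha=1$. A committed vector $(x,1-y)$ represents the interval $[x,y]$. Table I follows two trials. At the second presentation, the committed category wins with $T=0.45$ against $1/3$. At the last two, every committed category fails (1).

**TABLE I.** Stored intervals and counts after each presentation

| $\rho$ | Input | Stored intervals | $n$ for 0.4 | $n$ for 0.5 |
|---|---|---|---|---|
| 0.5 | 0.4 | $\{0.4\}$ | 1 | 0 |
| 0.5 | 0.5 | $[0.4,0.5]$ | 1 | 1 |
| 1 | 0.4 | $[0.4,0.5],\ \{0.4\}$ | 2 | 1 |
| 1 | 0.5 | $[0.4,0.5],\ \{0.4\},\ \{0.5\}$ | 2 | 2 |

The point $\{0.4\}$ disappears and returns, but neither count falls. Both counts end at $2^{K-1}=2$, so these inputs can cause no further change at any vigilance level.

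### B. Worst Case

The bound can be reached for any number of inputs. A construction is given in the Appendix.

*Theorem 2 (Tightness):* For every $K\ge1$, there are $K$ inputs with $M=K$, a choice function satisfying (3), and a finite sequence of trials, each at one vigilance level, such that under fast learning every input causes exactly $2^{K-1}$ changes.

The construction uses a choice function designed for the purpose and a different vigilance level on every trial. It does not show that the bound is tight for (4) or (5).

## V. CONCLUSION

For fuzzy ART with fast learning, a finite input set, and a choice function satisfying (3), stability under variable vigilance has been derived from one monotone count. The number of distinct subset choices for an input never decreases, and each change caused by that input adds one. The resulting bound of $K2^{K-1}$ changes is the best that depends on $K$ alone and holds for all such choice functions.

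## APPENDIX

We prove Theorem 2. The following lemma shows that (3) permits any update that passes the vigilance test and produces a vector not currently stored. Write $[P]=1$ if the statement $P$ holds, and $[P]=0$ otherwise.

*Lemma A.1:* Fix $\mathbf I$ and $\rho$. Suppose that $\mathbf u$ is stored, that $\mathbf v=\mathbf I\wedge\mathbf u$ is not stored, and that $|\mathbf v|\ge\rho|\mathbf I|$. Then

$$T(\mathbf I,\mathbf w,\rho)=3[\mathbf I\wedge\mathbf w=\mathbf v]+2[\mathbf w\le\mathbf I]+[\mathbf w=\mathbf u]\tag{6}$$

satisfies (3) and selects a category holding $\mathbf u$.

*Proof:* When any $\mathbf w\not\le\mathbf I$ is replaced by $\mathbf I\wedge\mathbf w$, the first term is unchanged, the second rises by two, and the third falls by at most one. This gives (3).

A category holding $\mathbf u$ passes (1) and scores at least four. Any other stored vector scores at most three, because the first two brackets both equal one only for $\mathbf w=\mathbf v$. ∎

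*Proof of Theorem 2:* Let $M=K$, and let $\mathbf I_k$ be the complement coding of $\mathbf e_k/2$, where $\mathbf e_k$ is the $k$th unit vector. For $A\subseteq E=\{1,\dots,K\}$, put

$$\mathbf w_A=\bigwedge_{k\in A}\mathbf I_k,\qquad\mathbf w_\emptyset=\mathbf 1.$$

Component $M+k$ of $\mathbf w_A$ equals $1/2$ if $k\in A$, and $1$ otherwise. The vectors $\mathbf w_A$ are therefore distinct and have norm at least $M/2$. All weight vectors are of this form, so every category passes (1) when $\rho\le1/2$.

Give each trial its own vigilance level in $[0,1/2]$. We may then define $T$ separately for each input on each trial. Unless stated otherwise, use the default $T=-|\mathbf w|$, which satisfies (3).

On the first trial, one category is committed and is changed by all $K$ inputs in turn, ending at $\mathbf w_E$. This vector has strictly smaller norm than every other $\mathbf w_A$. From then on, the default selects it and causes no change.

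List the nonempty proper subsets of $E$ in order of nonincreasing cardinality. For each listed set $A=\{k_1,\dots,k_s\}$, spend $s$ trials building $\mathbf w_A$ in a fresh category. On the $r$th of these trials, use (6) for the input $\mathbf I_{k_r}$, with

$$\mathbf u=\mathbf w_{\{k_1,\dots,k_{r-1}\}},\qquad\mathbf v=\mathbf w_{\{k_1,\dots,k_r\}}.$$

At that moment, the stored vectors are $\mathbf 1$, $\mathbf u$, and the $\mathbf w_B$ for which $B=E$ or $B$ precedes $A$ in the list. No such $B$ is contained in $A$. Hence $\mathbf v$ is not stored, and no completed category holds $\mathbf u$. By Lemma A.1, the intended change takes place.

Including the first trial, $\mathbf I_k$ causes one change for each subset of $E$ containing $k$. There are $2^{K-1}$ such subsets. ∎

## REFERENCES

[1] G. A. Carpenter, S. Grossberg, and D. B. Rosen, "Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system," *Neural Networks*, vol. 4, no. 6, pp. 759–771, 1991.

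[2] P. Lavoie, J.-F. Crespo, and Y. Savaria, "Generalization, discrimination, and multiple categorization using adaptive resonance theory," *IEEE Trans. Neural Networks*, vol. 10, no. 4, pp. 757–767, 1999.

[3] B. Moore, "ART 1 and pattern clustering," in *Proc. 1988 Connectionist Models Summer School*. San Mateo, CA: Morgan Kaufmann, pp. 174–185.

[4] L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, "A survey of adaptive resonance theory neural network models for engineering applications," arXiv:1905.11437, 2019.

[5] J. Huang, M. Georgiopoulos, and G. L. Heileman, "Fuzzy ART properties," *Neural Networks*, vol. 8, no. 2, pp. 203–213, 1995.

[6] P. Lavoie, J.-F. Crespo, and Y. Savaria, "On the stability of fuzzy ART," in *Proc. 18th Biennial Symp. Commun.*, Kingston, Ont., Canada, 1996, pp. 185–188.

[7] P. Lavoie, J.-F. Crespo, and Y. Savaria, "Multiple categorization using fuzzy ART," in *Proc. IEEE Int. Conf. Neural Networks*, Houston, TX, 1997, doi:10.1109/ICNN.1997.614203.
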